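# The Optimal Competitive Ratio of Online Task Assignment, Below and Above the Learning Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online task assignment problem of Ho and Vaughan (2012), in which $k$ workers with unknown skills arrive repeatedly, in random order, and must be matched to $n$ budgeted tasks. Existing worst-case guarantees say nothing until the offline optimum exceeds $nk$, the number of unknown skill levels. We determine the best competitive ratio on both sides of this threshold, with no condition on individual budgets, skill levels, or how often workers return. Suppose the optimum is at least $\rho nk$. For $\rho\le1$, the best ratio is $\Theta(\rho+1/\max\{n,k\})$, and one algorithm attains it without tuning. When $\ln(nk)/\min\{n,k\}\ll\rho\ll1/\ln(nk)$, we also find the exact constant: the ratio is $(1/2+o(1))\rho$. For $\rho\ge1$, the ratio is $1-\Theta(\rho^{-1/2})$. This replaces the cube-root loss of Ho and Vaughan's algorithm by the optimal square-root loss, with no logarithmic factor.

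## Introduction

A requester in a crowdsourcing market learns what a worker is good at by giving her work. Every trial uses one of the worker's visits and one unit of a task's budget. In a large market, there may be far too few of either to try every worker on every task.

Ho and Vaughan (2012) formalized this problem and proposed the Dual Task Assigner (DTA), which explores during the first $\gamma m$ of $m$ arrivals. Their main theorem gives, with probability $1-\delta$, a ratio of $(1-\gamma)(1-2\epsilon)$ to the offline optimum $V_{opt}$. The bound on $\epsilon$ is at best of order $\sqrt{nk\ln(nk/\delta)/(\gamma m)}/u_{avg}$, where $u_{avg}$ is the average skill of the sampled workers on their worst tasks. The theorem requires every worker to appear more than $\sqrt{\gamma m\ln(k/\delta)}$ times during exploration. It also requires $V_{opt}$ to be at least of order $n^2/\gamma^3$ times the largest skill. They ask whether the bound can be tightened or the condition on appearances relaxed, and argue informally that assignments must be close to random when $m$ is small compared with $nk$.

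We remove both conditions, obtain the optimal bound, and show that useful learning begins well below $nk$. For example, let $n=k$ and $V_{opt}=n^{3/2}$. Random assignment may earn only a $1/n$ fraction of the optimum, while the best guarantee is $(1+o(1))/(2\sqrt n)$. The requester can achieve this without estimating most skill levels, by discovering a small share of the valuable pairs and exploiting them fully.

## Related Work

With known skills, the problem is close to the adwords problem under random permutations (Devanur and Hayes 2009). Other models involve worker bids (Assadi, Hsu, and Jabbari 2015) or a known list of worker types (Johari, Kamble, and Kanoria 2021).

The closest general framework is contextual bandits with knapsacks (Badanidiyuru, Langford, and Slivkins 2014; Han et al. 2023). For i.i.d. arrivals that may be turned away, the bound of Agrawal, Devanur, and Li (2016) specializes to regret $\tilde O((1+V_{opt}/b_{\min})\sqrt{nkm})$, where $b_{\min}$ is the smallest budget. Wu, Kher, and Smyth (2026) obtain square-root regret under long-run capacity constraints, and Ben Yahmed (2026) obtains gap-dependent logarithmic regret under soft constraints. For adversarial arrivals and $D$ unknown matching probabilities, Cheung et al. (2022) earn $(1-1/e)V_{opt}-\tilde O(\sqrt{DV_{opt}})$.

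This literature suggests the square-root form of our bound for $\rho\ge1$. In that range, our contribution is to achieve it without logarithms or dependence on $m$ and $b_{\min}$, under random permutations, and with every arrival assigned. For $\rho\le1$, the worst-case regret bounds above are vacuous. Bandit regret is known to have an initial linear phase (Garivier, Ménard, and Stoltz 2019), but we know of no earlier result that determines the competitive ratio of task assignment in this range.

We borrow several techniques:

- Assigning by budget usage goes back to Kalyanasundaram and Pruhs (2000), and our prices are an instance of online dual learning (Agrawal and Devanur 2015).
- Removing logarithms through a suitable confidence bonus and peeling is the idea behind MOSS (Audibert and Bubeck 2009).
- The exploration property of logarithmic barriers comes from optimal design (Kiefer and Wolfowitz 1960). Related inequalities appear in contextual bandits (Agarwal et al. 2014; Foster et al. 2020).
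- Our impossibility proof for $\rho\ge1$ is the argument of Auer et al. (2002).

## The Online Task Assignment Problem

There are $n\ge2$ tasks with positive integer budgets $b_i$, and $k\ge2$ workers. Worker $j$ arrives $m_j\ge1$ times. The $m=\sum_jm_j=\sum_ib_i$ arrivals come in uniformly random order, and each must immediately receive a task with remaining budget. Assigning the pair $e=(i,j)$ yields an observed, independent benefit in $[0,1]$, drawn from a fixed distribution with mean $u_e$. The requester knows the budgets, but not the $m_j$ or the distributions. We write $\mathrm{ALG}$ for the total benefit. The index $i$ always denotes a task and $j$ a worker.

The equality $m=\sum_i b_i$ is Ho and Vaughan's default setting. Surplus budget can be handled by inserting a fictitious worker with zero skills at random positions. Surplus arrivals that may be turned away can be handled by a fictitious task.

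For $V>0$, let $\alpha^*(n,k,V)$ be the supremum of the ratios $\mathbb E[\mathrm{ALG}]/V_{opt}$ that an algorithm can guarantee on all instances with $n$ tasks, $k$ workers, and $V_{opt}\ge V$. Put $\rho=V/(nk)$.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

## The Offline Formulation and the Algorithms

### The Offline Problem

By integrality of transportation polytopes, $V_{opt}=\max_{x\in P}\langle u,x\rangle$, where
$$P=\Big\{x\ge0:\ \sum_jx_{ij}\le b_i\ \ \forall i,\quad \sum_ix_{ij}\le m_j\ \ \forall j\Big\}.$$
For a set $H$ of pairs, let $V_H$ be the maximum over points supported on $H$. Let $d_i$ and $d_j$ be the degrees in $H$. Summing the constraints gives
$$\sum_{(i,j)\in H}x_{ij}\Big(\frac{d_j}{m_j}+\frac{d_i}{b_i}\Big)\le2|H|\qquad\text{for all }x\in P.\tag{1}$$
When we apply this to the remainder of an instance, pairs with an exhausted endpoint are omitted from the sum.

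### Pricing a Given Set of Pairs

Fix $\gamma\in(0,1/2]$ and $q\ge1$. A pair whose first $s$ samples have total benefit $R_s$ receives the *score*
$$U_0=0,\qquad U_s=\min\Big\{1,\frac{R_s+\phi(R_s)}s\Big\},\qquad\phi(R)=\Big(\frac{q^2R}{\gamma}\Big)^{1/3}.$$
To *park* an arrival is to give her any task $i$ that has received fewer than $\lceil\gamma b_i\rceil$ parked arrivals. Parked assignments do not count as samples.

**Algorithm 1: Price$(H,\gamma,q)$**

1. Merge all tasks that meet no pair of $H$ into one task.
2. During the first $\lceil\gamma m\rceil$ rounds, each worker proposes her neighbors in $H$ in cyclic order, one per arrival. Accept the first $\lfloor\gamma b_i/d_i\rfloor$ proposals of each pair $(i,j)$. Park all other arrivals.
3. Let $b_i'$ and $m'$ be the remaining budgets and rounds, and drop exhausted tasks. For $\lceil(1-\gamma)m'\rceil$ rounds, give the arriving worker $j$ the task maximizing $U_{ij}-N_i/(\gamma b_i')$, breaking ties by index. Here $N_i$ counts earlier assignments to $i$ in this step. The value $U_{ij}$ is the current score on $H$ and is zero elsewhere.
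4. Assign the remaining arrivals arbitrarily.

Step 2 uses at most $\lfloor\gamma b_i\rfloor+\lceil\gamma b_i\rceil\le\min\{b_i,2\gamma b_i+1\}$ units of task $i$.

The *Priced Task Assigner*, PTA$(\gamma,q)$, parks the first $\lceil\gamma m\rceil$ arrivals. It then runs Price$(H,\gamma,q)$ on the remaining instance, with $H$ consisting of all pairs whose worker has been seen.

### Scouting When Data Are Scarce

When $V_{opt}<nk$, we first select a small set $H$. After observing a benefit $r$, we declare a *success* with probability $r$. Let $\eta=10^{-5}$, and let $\gamma_0$ be a sufficiently small absolute constant.

**Algorithm 2: Scouting Task Assigner (STA)**

1. Draw three phase lengths from the multinomial distribution with parameters $(m;\frac13,\frac13,\frac13)$. Split the budget units uniformly at random into three piles of these sizes. Let $\beta_i$ count the units of task $i$ in the third pile.
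2. In phase 1, assign the units of the first pile. Let $K$ be one plus the number of distinct workers seen.
3. In phase 2, draw independent uniform $\sigma_j\in\{1,\dots,n\}$ and $\xi_j\in[0,1)$ for each worker. On her $r$th arrival in this phase, she *requests* the task $i\equiv\sigma_j+r\pmod n$ if $r\le\xi_j+\eta n\beta_i/(8K)$. Serve the first $\lceil\beta_i/2\rceil$ requests for $i$ from the third pile. Give every other arrival a unit from the second pile.
4. Let $H$ be the set of pairs with a success on a served request. In phase 3, run Price$(H,\gamma_0,1)$ on the remaining instance.

### Exploring and Exploiting Together

To obtain the exact constant, we keep exploring at nearly full speed while exploiting earlier discoveries.

We use dependent rounding (Gandhi et al. 2006), applied to fractional parts. It turns a nonnegative matrix $x$ into a random integer matrix $X$ with $\mathbb EX=x$. Every entry, row sum, and column sum is rounded to its floor or ceiling. Moreover, $\mathbb E[X_eX_f]\le x_ex_f$ for distinct pairs $e,f$ that share an endpoint.

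The next algorithm is given $k$, $V$, and an integer $T\ge10$. Set
$$\epsilon=1/T,\qquad B=1+T(T+1),\qquad A=4T\ln(nk),\qquad\theta=\rho^{3/2}.$$
Sort the budget units by task and deal them cyclically into $B$ *blocks*. Each block occupies as many consecutive rounds as it has units, and contains at least $\beta_i=\lfloor b_i/B\rfloor$ units of task $i$.

To *execute* an integer matrix $X$ in a group of blocks, reserve $X_{ij}$ of their units of task $i$ for the earliest arrivals of worker $j$. Give other arrivals the unreserved units, or any remaining unit of these blocks if the unreserved ones run out. If every worker arrives often enough, all reserved assignments take place.

**Algorithm 3: Barrier Task Assigner, BTA$(T)$**

1. Use the first block to count the arrivals $s_j$ of each worker. Put $a_j=\max\{0,\lfloor(1-2\epsilon)s_j-4A\rfloor\}$. Let $Q$ be the analogue of $P$ with capacities $\beta_i$ and $a_j$, omitting tasks and workers of capacity zero.
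2. For stages $t=1,\dots,T$:
   - Let $N_e$ and $R_e$ be the number and total benefit of the reserved assignments of $e$ so far. Put $\ell_e=((1-\epsilon)R_e-A)_+/N_e$, with $\ell_e=0$ if $N_e=0$.
   - Compute $x^t=\arg\max_{x\in Q}\{\langle\ell,x\rangle+\theta\sum_e\ln x_e\}$.
   - Execute a dependent rounding of $Tx^t$ in the next $T$ blocks. Let $H$ be the set of pairs with a success among these reserved assignments.
   - In one further block, execute $\lfloor\min\{a_j/d_j,\beta_i/d_i\}\rfloor$ assignments of every $(i,j)\in H$.

## Competitive Analysis

We first bound the error of the scores, then the loss caused by the prices. Combining the two gives a guarantee for Price, from which the results for PTA and STA follow. All proofs are in the appendix.

**Lemma 1.** *Consider a pair with mean $u$ and an integer $h\ge0$. Put $\tau=\gamma u+q/(h+1)$. Then*
$$\Big\|\sup_{s\ge h}(u-U_s)_+\Big\|_q\le C\tau,\qquad\Big\|\sum_{s\ge h}(U_s-u-\tau)_+\Big\|_q\le\frac{Cq}\gamma.$$

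**Lemma 2.** *Fix $w\ge0$ and $x\in P$, and let $k_x$ count the workers in the support of $x$. Suppose the scores $U_{e,t}\in[w_e,1]$ are determined by the arrivals before round $t$. For $\lceil(1-\gamma)m\rceil$ rounds, choose the task maximizing $U_{ij,t}-N_i/(\gamma b_i)$. Then no budget is exceeded, and the sum $S$ of the chosen scores satisfies*
$$\|(\langle w,x\rangle-S)_+\|_q\le C\big(\gamma\langle w,x\rangle+q(n+k_x)/\gamma\big).$$

**Lemma 3.** *Price$(H,\gamma,q)$ satisfies $\|(V_H-\mathrm{ALG})_+\|_q\le C(\gamma V_H+q|H|/\gamma)$.*

**Theorem 1.** *On every instance, PTA$(\gamma,q)$ satisfies*
$$\|(V_{opt}-\mathrm{ALG})_+\|_q\le C(\gamma V_{opt}+qnk/\gamma).$$
*In particular, suppose $V_{opt}\ge\rho nk$, and take $q=\ln(e/\delta)$ and $\gamma=\min\{1/2,\sqrt{q/\rho}\}$. With probability at least $1-\delta$,*
$$\mathrm{ALG}/V_{opt}\ge1-C\sqrt{\ln(e/\delta)/\rho}.$$

For comparison, the best choice of $\gamma$ in the bound for DTA leaves a loss of order $(nk\ln(nk/\delta)/(mu_{avg}^2))^{1/3}$, and $V_{opt}\ge m\,\mathbb E[u_{avg}]$. Theorem 1 also applies when every worker is useless at some task, in which case $u_{avg}=0$.

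For constant $\gamma$ and $q$, Lemma 3 charges only a constant for each pair of $H$. STA admits a pair only after a success, so the benefit earned while scouting covers this charge up to a constant factor. A logarithm in Lemma 3, or an additive term in $n$ or $k$, would spoil this argument.

**Theorem 2.** *On every instance with $V_{opt}>0$, STA satisfies*
$$\frac{\mathbb E[\mathrm{ALG}]}{V_{opt}}\ge c\max\Big\{\frac{V_{opt}}{V_{opt}+nk},\ \frac1{\max\{n,k\}}\Big\}.$$

For the exact constant, consider any sequence of parameters with
$$\frac V{(n+k)\ln(nk)}\to\infty\qquad\text{and}\qquad\rho\ln(nk)\to0.\tag{2}$$

**Theorem 3.** *Fix $T\ge10$ and $\Lambda\ge1$. Under (2), uniformly over instances with $V\le V_{opt}\le\Lambda V$, BTA$(T)$ satisfies*
$$\mathbb E[\mathrm{ALG}]/V_{opt}\ge(1-C/T-o(1))\,\rho/2.$$

Informally, exploration discovers a $\rho$ fraction of the optimal value at a steady rate. An average discovery can then be exploited for half of the horizon. The next lemma shows that no algorithm does better.

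**Lemma 4.** *For all $n,k\ge2$ and $V>0$,*
$$\alpha^*(n,k,V)\le\min\Big\{\frac1n+\frac V{2n(k-1)},\ \frac1k+\frac V{2k(n-1)}\Big\}.$$
*If $\rho\ge1$, then also $\alpha^*(n,k,V)\le1-\rho^{-1/2}/56$.*

Together these give our main result.

**Theorem 4.** *Let $n,k\ge2$, $V>0$, and $\rho=V/(nk)$. With absolute implied constants:*

*(a) If $\rho\le1$, then $\alpha^*(n,k,V)=\Theta(\rho+1/\max\{n,k\})$.*

*(b) Under (2), $\alpha^*(n,k,V)=(1/2+o(1))\rho$.*

*(c) If $\rho\ge1$, then $1-\alpha^*(n,k,V)=\Theta(\rho^{-1/2})$.*

The algorithms use different amounts of prior information. STA needs only the budgets. PTA, like DTA, has a sampling ratio that must be tuned to obtain the best bound. BTA needs $k$ and $V$. Lemma 4 holds even for algorithms that know $k$, $V_{opt}$, and every $m_j$.

## Conclusion

We determined the optimal competitive ratio of online task assignment up to constants for all $n$, $k$, and $V$, and found its exact leading constant throughout the range (2). Below the threshold $V=nk$, learning still contributes a term linear in $V$ to the ratio. We have not optimized the constants outside (2), shown that the dependence on $\delta$ is optimal, or evaluated the algorithms empirically.

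## Appendix

### Standard Tools

**Deviations.** Let $S_t$ be a sum of $t$ adapted $[0,1]$-valued variables, and let $\mu_t$ be the sum of their conditional means. For $\lambda\in(0,1]$, the process $\exp(\pm\lambda(S_t-\mu_t)-\lambda^2\mu_t)$ is a supermartingale, because $e^y\le1+y+y^2$ on $[-1,1]$. For either sign, Ville's inequality gives
$$\Pr[\exists t:\ \pm(S_t-\mu_t)>\lambda\mu_t+z/\lambda]\le e^{-z}.\tag{3}$$
The same bound holds for a single hypergeometric variable, whose moment generating function is at most that of the corresponding binomial (Hoeffding 1963, Theorem 4).

Let $S$ be an i.i.d. sum or a hypergeometric variable, with mean $\mu$. Optimizing $\lambda$ and integrating the tails gives, for $p\ge1$,
$$\|(\mu-S)_+\|_p\le C\sqrt{p\mu},\quad\|(S-\mu)_+\|_p\le C(\sqrt{p\mu}+p),\quad\Pr[S<\mu/2]\le e^{-\mu/16}.\tag{4}$$
For i.i.d. sums, the first bound also holds for the largest shortfall among the partial sums.

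**Trimming.** Let $x\in P$. Suppose each capacity at a vertex $v$ of its support is replaced by a nonnegative number that is at least $\alpha$ times the old capacity minus $\zeta_v$, where $\alpha,\zeta_v\ge0$. Scale $x$ by $\alpha$ and remove the excess at each vertex. This gives a feasible $x'\le\alpha x$ with $\langle u,x'\rangle\ge\alpha\langle u,x\rangle-\sum_v\zeta_v$.

**Successes.** If $X\in\{\lfloor y\rfloor,\lceil y\rceil\}$ has mean $y$, then for $u\in[0,1]$ and $\sigma\in(0,1]$,
$$\mathbb E[1-(1-u)^X]\ge(1-\sigma/2)\min\{uy,\sigma\}.\tag{5}$$
Indeed, Bonferroni's inequality and $X-1\le y$ give the lower bound $uy(1-uy/2)$. This proves (5) when $uy\le\sigma$. The other case follows because the left side is nondecreasing in $y$.

### Proof of Lemma 1

**Bounding underestimates.** If $uh\le q$, then $u\le2q/(h+1)\le2\tau$, which suffices. Otherwise, let $\mathcal G$ be the event that $R_s\ge us/8$ for all $s\ge h$. By (3) with $\lambda=1/2$, it fails with probability at most $e^{-3uh/16}$. Its complement therefore contributes at most $ue^{-3uh/(16q)}\le Cq/h\le C\tau$ to the norm.

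For $l\ge0$, put $w=2^lhu$ and $M=\max_{s\le2^{l+1}h}(us-R_s)_+$. On $\mathcal G$, for $2^lh\le s<2^{l+1}h$,
$$(u-U_s)_+\le\frac uw\big(M-\phi(w)/2\big)_+.$$
Let $\omega=\gamma^2w/q$. Then $\phi(w)/w=\gamma\omega^{-2/3}$, and (4) gives $\|M/w\|_{5q}\le C\gamma\omega^{-1/2}$. Since $(M-y)_+\le\min\{M,M^5/y^4\}$, the right side has $q$-norm at most
$$C\gamma u\min\{\omega^{-1/2},\omega^{1/6}\}.$$
As $\omega$ doubles with $l$, these bounds sum to at most $C\gamma u$.

**Bounding overestimates.** The term $s=0$ vanishes. For $s\ge\max\{h,1\}$ we have $us+q\le2\tau s/\gamma$. Hence (4) gives
$$\|(R_s-us)_+\|_{3q}\le C\sqrt{q\tau s/\gamma},\qquad\|R_s\|_q\le C\tau s/\gamma.$$
With $s_0=q/(\gamma\tau)$, it follows that
$$\|(U_s-u)_+\|_{3q}\le C\tau\big((s_0/s)^{1/2}+(s_0/s)^{2/3}\big).$$
The terms with $s\le s_0$ thus contribute at most $C\tau s_0$. For $s>s_0$, the inequality $(y-\tau)_+\le y_+^3/\tau^2$ bounds the $q$-norm of the $s$th term by $C\tau(s_0/s)^{3/2}$. These terms also sum to at most $C\tau s_0=Cq/\gamma$. ∎

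### Proof of Lemma 2

**Feasibility.** Let $t^*=\lceil(1-\gamma)m\rceil$. In round $t\le t^*$, the prices $N_i/(\gamma b_i)$, weighted by $b_i/m$, average to $(t-1)/(\gamma m)$. The chosen price exceeds the smallest by at most one. So the chosen task has $N_i/b_i\le(t-1)/m+\gamma<1$, and it has budget left.

**Bounding the prices.** Let $p_{i,t}\ge0$ be the price of task $i$ minus the smallest price, and let $i_t$ be the chosen task. Common shifts cancel in the sum below. Writing $N_i$ for the final counts,
$$\sum_{t\le t^*}\Big(p_{i_t,t}-\sum_i\frac{b_i}mp_{i,t}\Big)=\sum_i\frac{N_i(N_i-1)}{2\gamma b_i}-\frac{t^*(t^*-1)}{2\gamma m}\ge-\frac n{2\gamma}.\tag{6}$$
The inequality uses $\sum_iN_i^2/b_i\ge(t^*)^2/m$ and $N_i\le b_i$.

**Bounding the surplus.** Let $f_t(j)=\max_i(U_{ij,t}-p_{i,t})\in[0,1]$. Let $\pi_{j,t}$ be the conditional probability that $j$ arrives in round $t$, and put $v_j=\sum_iw_{ij}x_{ij}\le m_j$. We have $f_t(j)\ge\sum_i(x_{ij}/m_j)(w_{ij}-p_{i,t})$. Weighting this by $\min\{\pi_{j,t},m_j/m\}$ gives
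$$\sum_j\pi_{j,t}f_t(j)\ge\frac{\langle w,x\rangle}m-\sum_i\frac{b_i}mp_{i,t}-Y_t,\qquad Y_t=\sum_j\frac{v_j}{m_j}\Big(\frac{m_j}m-\pi_{j,t}\Big)_+.\tag{7}$$
The variable $(m-t+1)\pi_{j,t}$ is hypergeometric. By (4) and Minkowski's inequality,
$$\Big\|\sum_tY_t\Big\|_q\le C\sum_j\frac{v_j}{m_j}\sum_{s=1}^m\sqrt{\frac{qm_j}{ms}}\le C\sum_j\sqrt{qv_j}\le C\Big(\gamma\langle w,x\rangle+\frac{qk_x}\gamma\Big).$$

If $j_t$ is the arriving worker, then $S=\sum_t(f_t(j_t)+p_{i_t,t})$. Apply (3) with $\lambda=\gamma$ to the variables $f_t(j_t)$, and use $p_{i_t,t}\ge(1-\gamma)p_{i_t,t}$. With (6) and (7), this yields
$$S\ge(1-\gamma)^2\langle w,x\rangle-\sum_tY_t-\frac n{2\gamma}-\frac Z\gamma,$$
where $Z\ge0$ and $\Pr[Z>z]\le e^{-z}$. Since $\|Z\|_q\le Cq$, the lemma follows. ∎

### Proof of Lemma 3

Assume $H\ne\emptyset$, and put $\Delta=\gamma V_H+q|H|/\gamma$. After merging, there are at most $|H|+1$ tasks.

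**Bounding the cost of the first rounds.** The number $s_j$ of arrivals of $j$ in Step 2 is hypergeometric, with mean in $[\gamma m_j,\gamma m_j+1]$. Call $j$ *late* if $s_j<\gamma m_j/2$. Let $L$ be the sum of $m_j$ over the late workers that meet $H$. By (4),
$$\|L\|_q\le\sum_{j:\,d_j>0}m_je^{-\gamma m_j/(16q)}\le C\Delta.$$
By (3) with $\lambda=1$, we also have $\|(s_j-2\gamma m_j)_+\|_q\le Cq$.

Take a point attaining $V_H$, delete the late workers, and trim with $\alpha=1-2\gamma$. The resulting point $x$ is feasible for the remaining instance and satisfies
$$\|V_H-\langle u,x\rangle\|_q\le C\Delta.\tag{8}$$

**Bounding the estimation errors.** Draw the sequence of sample benefits of every pair in advance. Condition on the arrivals in Step 2. This fixes $x$ and the sample counts $h_e$ at the end of that step, and it does not affect the benefit sequences.

If $e=(i,j)\in H$ and $j$ is not late, then $h_e+1\ge\min\{\gamma m_j/(2d_j),\gamma b_i/d_i\}$. Put $\tau_e=\gamma u_e+q/(h_e+1)$. By (1), every $y\in P$ supported on such pairs satisfies
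$$\langle\tau,y\rangle\le4\Delta.\tag{9}$$

Let $D_e$ and $O_e$ be the supremum and the sum in Lemma 1, with $h=h_e$. Put $w_e=u_e-D_e$ on $H$, and $w_e=0$ elsewhere. Lemma 1 and (9) give $\|\langle u-w,x\rangle\|_q\le C\Delta$. After conditioning also on the benefit sequences, Lemma 2 applies to Step 3 and gives $\|(\langle w,x\rangle-S)_+\|_q\le C\Delta$.

Let $N\in P$ count the assignments in Step 3. Each score $U_s$ of a pair of $H$ is used at most once, and late workers contribute at most $L$ to $S$. By (9),
$$S\le\langle u,N\rangle+4\Delta+\sum_{e\in H}O_e+L.$$
Together with Lemma 1 and (8), these bounds give $\|(V_H-\langle u,N\rangle)_+\|_q\le C\Delta$.

Finally, (3) applied to the observed benefits gives $\mathrm{ALG}\ge(1-\gamma)\langle u,N\rangle-Z/\gamma$ with $\|Z\|_q\le Cq$. Thus $V_H-\mathrm{ALG}\le\gamma V_H+(V_H-\langle u,N\rangle)_++Z/\gamma$, as required. ∎

### Proof of Theorem 1

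Apply the argument for (8) to the arrivals parked initially, using the set of all pairs. Unseen workers are late, so the resulting point is supported on the set $H$ chosen by PTA. Conditional on these arrivals, the remaining order is uniform, and Lemma 3 applies with $|H|\le nk$. This proves the norm bound.

Markov's inequality gives $\Pr[X>e\|X\|_q]\le e^{-q}\le\delta$. This proves the second statement when $\sqrt{q/\rho}\le1/2$. Otherwise that statement is trivial for $C\ge2$. ∎

### Proof of Theorem 2

Let $x^*$ be optimal, and put $v_e=u_ex_e^*$ and $y_e=\min\{m_j/n,b_i/k\}$. Then $y_e\ge x^*_e/\max\{n,k\}$, and (1) gives $\sum_ex_e^*/y_e\le2nk$.

**A favorable split.** Label the arrivals before they are permuted. They then fall into the three phases independently and uniformly. For $e=(i,j)$, let $\mathcal G_e$ be the event that:

- worker $j$ arrives at least $m_j/12$ times in phase 2, and at least $m_j/12-1$ times in phase 3;
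- $\beta_i\ge b_i/24$ and $K\ge\eta k$.

A $[0,1]$-valued variable with mean at least $\mu$ is at least $\mu/2$ with probability at least $\mu/2$. Apply this to three disjoint groups: $\lceil m_j/2\rceil$ arrivals of $j$, her other arrivals, and all arrivals of other workers. With probability at least $6^{-3}$, at least a sixth of the first group lies in phase 2, and at least a sixth of each other group lies in phase 3.

This gives the first condition. Because $m_j\le m-1$, it also makes phase 3 at least $m/12$ long. Then $\beta_i\ge b_i/24$ with conditional probability at least $1/24$.

Next, $K-1$ stochastically dominates a binomial variable with parameters $(k,1/3)$. Hence $\mathbb E[1/K]\le3/k$ and $\Pr[K<\eta k]\le3\eta$. Altogether, $\Pr[\mathcal G_e]\ge1/5184-3\eta\ge10^{-4}$.

**Discovering a pair.** Fix phases and piles satisfying $\mathcal G_e$. The numbers of requests for $i$ by different workers are independent. For a worker with $a$ arrivals in phase 2, this number has mean
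$$\min\{a/n,\ \eta\beta_i/(8K)\}\le\beta_i/(8k),$$
and it equals the floor or the ceiling of its mean. For worker $j$, the mean is at least $cy_e$, since $K\le2k$.

With probability at least $1/2$, the other workers make fewer than $\beta_i/4$ requests for $i$. The total is then less than $3\beta_i/8+1$, so every request for $i$ is served. Thus the expected benefit from $e$ is at least $cu_ey_e$. Summing over $e$ gives $\mathbb E[\mathrm{ALG}]\ge cV_{opt}/\max\{n,k\}$.

By (5), we also have $\Pr[e\in H,\ \mathcal G_e]\ge c\min\{1,u_ey_e\}$. Let $\Sigma$ be the sum of $v_e$ over the pairs $e\in H$ for which $\mathcal G_e$ holds. By Cauchy–Schwarz,
$$\mathbb E\Sigma\ge c\sum_ev_e\min\{1,u_ey_e\}\ge\frac{cV_{opt}^2}{\sum_e(v_e+x_e^*/y_e)}\ge\frac{cV_{opt}^2}{V_{opt}+2nk}.$$

**Exploiting the discoveries.** For each pair counted in $\Sigma$, the task retains at least $\lfloor\beta_i/2\rfloor\ge b_i/48-1$ units, and the worker retains at least $m_j/12-1$ arrivals. By trimming, the remaining instance has $V_H\ge\Sigma/48-2|H|$.

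Choose $\gamma_0\le1/2$ so that the constant of Lemma 3 satisfies $C\gamma_0\le1/2$. That lemma then gives
$$\mathbb E[\mathrm{ALG}]\ge\mathbb E\Sigma/96-C\,\mathbb E|H|.$$
Every pair in $H$ has had a success, so $\mathbb E[\mathrm{ALG}]\ge\mathbb E|H|$. Combining the two inequalities gives $\mathbb E[\mathrm{ALG}]\ge c\,\mathbb E\Sigma$. ∎

### Proof of Theorem 3

All $o(\cdot)$ terms are for fixed $T$ and $\Lambda$, and are uniform over the instances in question.

**Fixing the arrival order.** By (3), with probability at least $1-2Bk(nk)^{-4}=1-o(1)$, the number of arrivals of every worker $j$ in every block is within $\epsilon m_j/B+2A$ of $m_j/B$. Fix such an order. All expectations below are conditional on it.

Every worker then arrives at least $a_j$ times in each block, so all reserved assignments take place. Also, $a_j\ge(1-3\epsilon)m_j/B-7A$. By trimming, $Q$ contains a point of value at least $(1-3\epsilon)V_{opt}/B-n-7Ak$.

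Put $\chi_e=n/a_j+k/\beta_i$, and delete from this point the entries with $u_e<\theta\chi_e/\epsilon^2$. As in (1), $\langle\chi,x\rangle\le2nk$ on $Q$, so the deletion costs at most $2\theta nk/\epsilon^2=o(V)$. Call the result $x^*$, and put $v_e=u_ex_e^*$ and $W=\sum_ev_e$. By (2),
$$(1-3\epsilon-o(1))V_{opt}/B\le W\le V_{opt}.\tag{10}$$

Let $g_t=T\langle u,x^t\rangle$ and $G=\sum_t\mathbb Eg_t$, so that $\mathbb E[\mathrm{ALG}]\ge G$. We may assume $G\le\rho V_{opt}$, since otherwise we are done. Then (2) implies
$$G/\theta=o(nk),\qquad A(n+k+G)=o(W).\tag{11}$$

Let $\mathcal E_t$ be the event that $|R_e-u_eN_e|\le\epsilon u_eN_e+A$ for all $e$ at the start of stage $t$. By (3), $\Pr[\mathcal E_t^c]\le2(nk)^{-3}$.

Call $e$ *known* once $u_eN_e\ge A/\epsilon$. On $\mathcal E_t$, we have $\ell\le u$, and $\ell_e\ge(1-4\epsilon)u_e$ for known pairs. Let $\Psi_t$ be the sum of $v_e$ over the pairs known at the start of stage $t$.

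**Known pairs are exploited.** Let $z$ equal $(1-\epsilon)x^*$ on known pairs and zero elsewhere. Its loads $\lambda_i=\sum_jz_{ij}/\beta_i$ and $\lambda_j=\sum_iz_{ij}/a_j$ are at most $1-\epsilon$. The point with entries
$$z_{ij}+(1-\lambda_i)(1-\lambda_j)x^t_{ij}$$
lies in $Q$. Compare its objective value with that of $x^t$, using $-\ln(1-\lambda)\le\lambda/\epsilon$ for $\lambda\le1-\epsilon$. This gives
$$\langle\ell,x^t\rangle\ge\langle\ell,z\rangle-\frac\theta\epsilon\langle\chi,z\rangle\ge\langle\ell,z\rangle-\epsilon\langle u,z\rangle.$$
On $\mathcal E_t$, we conclude that $\langle u,x^t\rangle\ge(1-6\epsilon)\Psi_t$. Therefore
$$\mathbb Eg_t\ge T(1-6\epsilon)\big(\mathbb E\Psi_t-2W(nk)^{-3}\big).\tag{12}$$
In particular, $\mathbb E\Psi_t=o(W)$ by (11).

**Exploration continues.** The first-order condition at $x^t$ in the direction of $x^*$ is $\sum_e(\ell_e+\theta/x_e^t)(x_e^*-x_e^t)\le0$. On $\mathcal E_t$, it gives
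$$\sum_ex_e^*/x_e^t\le nk+\langle\ell,x^t\rangle/\theta\le nk+g_t/\theta.\tag{13}$$

**Discovered pairs become known.** Condition on the history before stage $t$. Put $\mu_e=Tu_ex_e^t$, and let $\mu(i)$ and $\mu(j)$ be its row and column sums. By (5) and Markov's inequality,
$$(1-\epsilon)\min\{\mu_e,\epsilon\}\le\Pr[e\in H]\le\min\{1,\mu_e\}.$$
Let $f\ne e$ share an endpoint with $e$. Dependent rounding gives $\Pr[e,f\in H]\le\mu_e\mu_f$, and this probability is also at most $\mu_f$. Thus, for $e=(i,j)$,
$$\mathbb E[d_j\mathbf 1_{e\in H}]\le\min\{1,\mu_e\}(1+\mu(j)),$$
and likewise for $d_i$.

Suppose $e\in H$ is still not known after the last block of the stage. Then $u_e\min\{a_j/d_j,\beta_i/d_i\}<A/\epsilon+1\le2A/\epsilon$, so $u_e\le(2A/\epsilon)(d_j/a_j+d_i/\beta_i)$. Multiply by $x_e^*$, take expectations, and use $\min\{1,\mu_e\}\le\min\{\mu_e,\epsilon\}/\epsilon$. We obtain
$$v_e\Pr[e\in H,\ e\text{ not known after the stage}]\le\kappa_e\min\{\mu_e,\epsilon\},$$
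where
$$\kappa_e=\frac{2A}{\epsilon^2}x_e^*\Big(\frac{1+\mu(j)}{a_j}+\frac{1+\mu(i)}{\beta_i}\Big),\qquad\sum_e\kappa_e\le\frac{2A}{\epsilon^2}(n+k+2g_t).$$

**Bounding the growth of $\Psi_t$.** Put $w_e=((1-\epsilon)v_e-\kappa_e)_+$ if $\mathcal E_t$ holds and $e$ is not known at the start of stage $t$. Otherwise put $w_e=0$. The preceding bounds and Cauchy–Schwarz give
$$\mathbb E[\Psi_{t+1}-\Psi_t]\ge\mathbb E\sum_ew_e\min\{\mu_e,\epsilon\}\ge\frac{(\mathbb E\sum_ew_e)^2}{\mathbb E\sum_ew_e(1/\mu_e+1/\epsilon)},$$
where the sums range over pairs with $v_e>0$.

For the numerator, (11) gives
$$\mathbb E\sum_ew_e\ge(1-\epsilon)W-W\Pr[\mathcal E_t^c]-\mathbb E\Psi_t-\mathbb E\sum_e\kappa_e\ge(1-\epsilon-o(1))W.$$
By (13), the denominator is at most $(nk+G/\theta)/T+W/\epsilon=(1+o(1))nk/T$. Consequently,
$$\mathbb E\Psi_t\ge(t-1)(1-2\epsilon-o(1))\frac{TW^2}{nk}.$$
Substitute this in (12), sum over $t\le T$, and use (10) with $B\le(1+2\epsilon)T^2$:
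$$G\ge(1-C\epsilon-o(1))\frac{T^4W^2}{2nk}\ge(1-C\epsilon-o(1))\frac{V_{opt}^2}{2nk}.$$
Since $V_{opt}\ge\rho nk$, averaging over the arrival orders proves the theorem. ∎

### Proof of Lemma 4

In each construction below, benefits are Bernoulli and $V_{opt}$ is the same for every realization of the random instance. It therefore suffices to bound the average benefit of an arbitrary algorithm.

**A hidden task for each worker.** Take an integer $L\ge V$. Let $k-1$ workers arrive $L$ times each, and give every task budget $(k-1)L$. One further worker, with zero skills, supplies the remaining arrivals. Each of the first $k-1$ workers has an independent, uniformly random *special* task. Her skill is $u=V/((k-1)L)$ on that task and zero elsewhere. Thus $V_{opt}=V$.

Fix one such worker, and fix all randomness except her special task and her benefits. Until her first nonzero benefit, she receives a fixed sequence of tasks. That first benefit therefore occurs at her $r$th arrival with probability at most $u/n$. Each later arrival yields at most $u$ in expectation. Her expected total is at most
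$$\sum_{r=1}^L\frac un\big(1+u(L-r)\big)\le uL\Big(\frac1n+\frac{uL}{2n}\Big).$$
Summing over workers gives the first bound.

**A hidden worker for each task.** Let $n-1$ tasks have budget $L$, and let every worker arrive $(n-1)L$ times. One worthless task holds the remaining budget. Each other task has an independent, uniformly random special worker with skill $V/((n-1)L)$, and all other skills are zero. The same argument, applied to the $L$ successive assignments of a task, gives the second bound.

**The case $\rho\ge1$.** Use the first construction with $L=\lceil2V/(k-1)\rceil$, so that $2n\le L\le6V/k$. Now give each of the first $k-1$ workers skill $1/2+\Delta$ on her special task and $1/2$ elsewhere, where $\Delta=\frac14\sqrt{n/(2L)}\le\frac18$. Then $V\le V_{opt}\le(k-1)L$.

Fix one of these workers, and let $N_i$ count her assignments to task $i$. Let $\mathbb P_i$ be the law of the run when $i$ is special for her, and $\mathbb P_0$ the law when all her skills are $1/2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\Delta^2\mathbb E_0N_i$. By Pinsker's and Jensen's inequalities,
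$$\frac1n\sum_i\mathbb E_iN_i\le\frac Ln+L\Delta\sqrt{\frac{2L}n}\le\frac{3L}4.$$
The expected loss is therefore at least $\Delta L/4$ per worker. The ratio is at most $1-\Delta/4\le1-\rho^{-1/2}/56$. ∎

### Proof of Theorem 4

Lemma 4 gives all three upper bounds on $\alpha^*$. In (a), it gives $\alpha^*\le\rho+1/\max\{n,k\}$. In (b), condition (2) implies $k\to\infty$ and $1/n=o(\rho)$, so $\alpha^*\le(1/2+o(1))\rho$.

Theorem 2 gives the lower bound in (a). Theorem 1, with $q=1$ and $\gamma=\min\{1/2,\rho^{-1/2}\}$, gives the lower bound in (c).

For the lower bound in (b), fix $T$ and put $\Lambda=T/c$, where $c\le1$ is the constant of Theorem 2. Run STA with probability $1/T$, and BTA$(T)$ otherwise. If $V_{opt}\ge\Lambda V$, then STA alone contributes a ratio of at least
$$\frac cT\cdot\frac{\Lambda\rho}{1+\Lambda\rho}\ge\frac\rho2$$
once $\Lambda\rho\le1$. If $V\le V_{opt}\le\Lambda V$, Theorem 3 gives a ratio of at least $(1-C/T-o(1))\rho/2$. Hence $\liminf\alpha^*/\rho\ge(1-C/T)/2$ for every $T\ge10$. Letting $T\to\infty$ completes the proof. ∎
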